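\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Res}{Res}
\newcommand{\G}{\mathcal G}

\title{Robustness of the blind $\ell_1$ subspace method is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kammoun characterized the SIMO channels that the $\ell_1$ subspace method identifies when the channel order is over-estimated by a given amount $\delta$. Since $\delta$ is unknown, we ask how many of its values must be examined before a channel can be declared robust to all of them. We prove that no algorithm decides this robustness, even for two antennas, one fixed channel order, nonzero integer taps and subchannels without common zeros. It follows that the optimal value of a two-block $\ell_1$ model matching problem cannot be compared algorithmically with a given integer. We then consider Gaussian channels with $M$ antennas and at least three taps. We show that the probability of passing the test at level $\delta$ with a fixed margin, and failing it at a higher level, is of exact order $\delta^{-M}$.
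\end{abstract}

\section{Introduction}
Blind subspace methods recover a single-input multiple-output (SIMO) channel from second order statistics, provided that its order $L$ is known. If the receiver uses the order $L+\delta$, the channel is determined only up to a scalar polynomial factor of degree at most $\delta$ \cite{abed}. A sparsity criterion can be used to remove this factor \cite{bey}. For the $\ell_1$ norm, Kammoun \cite{kammoun} found the exact condition under which this succeeds, stated for $\delta<L$, and bounded its probability for $\delta=1$.

For each $\delta$, checking the condition is a linear program. But the method is meant for situations in which $\delta$ is not known, and the condition becomes stricter as $\delta$ grows. How far must one test? The criterion is convex and the channel has finite memory, so one might expect a level, depending on $L$ or at least computable from the taps, beyond which nothing new happens.

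Optimizing an $\ell_1$ norm over the multiples of given polynomials is also a problem of control theory. In the one-block case, which corresponds to one antenna, it reduces to a finite linear program when there are no zeros on the unit circle \cite{dahleh}. The same quantity appears in number theory as the reduced length of a polynomial \cite{schinzel}. Several antennas correspond to the multiblock case. There, particular problems have been solved exactly \cite{staffans}, and the general methods give converging upper and lower bounds \cite{diaz,elia}. We are not aware of an exact general method, or of a proof that none exists.

The closest hardness results concern more flexible models. Reachability in linear systems is undecidable for nonconvex control sets, and for polytopes it is at least as hard as the Positivity problem for linear recurrences \cite{fijalkow}. Termination of linear constraint loops from all states is undecidable over the integers \cite{loopsZ} but decidable over the reals \cite{loopsR}. The existence of a trinomial in a multivariate ideal is undecidable \cite{boege}. The blind problem is convex and much more rigid. It has one scalar unknown sequence, its cost is the output of two filters, and its initial data are the taps of those same filters.

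We show that it can nevertheless simulate any computation, so that the question above has no computable answer. We also show that late failures are rare for Gaussian channels, and we determine how rare.

Section \ref{sec:model} sets up the problem. Section \ref{sec:ident} states the undecidability theorem and what a finite test does guarantee. Section \ref{sec:prob} treats random channels and Section \ref{sec:example} gives an example. The two remaining proofs are in the appendices.

\section{System Model and Over-modeling}
\label{sec:model}
We write a channel of order $L\ge1$ with $M$ antennas as $h=(h^1,\dots,h^M)$, where $h^m(z)=\sum_{l=0}^Lh^m_lz^l$. A subscript $n$ denotes the coefficient of $z^n$. The norm $\|\cdot\|$ is the sum of the absolute values of all coefficients, $|\cdot|$ is the Euclidean norm, and $t^\pm=\max(\pm t,0)$. We consider noiseless identification of non-sparse channels, under the following assumptions.

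{\bf A.1} All the taps $h^m_l$ are real and nonzero.

{\bf A.2} The polynomials $h^1,\dots,h^M$ have no common zero.

Let $\G$ be the space of real series $g=\sum_{n\ge1}g_nz^n$ with $\|g\|<\infty$, and let $\G_\delta$ consist of its polynomials of degree at most $\delta$. At over-modeling level $\delta$, the method of \cite{kammoun} solves
\begin{equation}
\underset{g\in\G_\delta}{\text{minimize}}\quad\|(1+g)h\|,\tag{$P_1$}
\end{equation}
and the channel is identifiable if $g=0$ is a solution. Define
\[
V_h(g)=\sum_m\sum_{n=1}^L\sign(h^m_n)(gh^m)_n,\qquad
W_h(g)=\sum_m\sum_{n>L}|(gh^m)_n|,\qquad D_h=V_h+W_h .
\]
In the notation of \cite{kammoun}, $V_h(g)={\bf v}^{\rm T}{\bf Ag}$ and $W_h(g)=\|{\bf Bg}\|_1$. Under A.1 we have $W_h(g)>0$ for every nonzero polynomial $g\in\G$, and
\[
\|(1+g)h\|\ge\|h\|+D_h(g),
\]
with equality when $\|g\|$ is small. Set
\[
\rho_\delta=\max_{0\ne g\in\G_\delta}\frac{|V_h(g)|}{W_h(g)},\qquad \rho_\infty=\sup_\delta\rho_\delta .
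\]
Thus, for every $\delta$, the channel is identifiable if and only if $\rho_\delta\le1$, which is Kammoun's condition. The solution $g=0$ is unique if and only if $\rho_\delta<1$.

The sequence $\rho_\delta$ is nondecreasing. We call $h$ \emph{robust} if $\rho_\infty\le1$. Otherwise, $\delta^*(h)$ denotes the first level at which $\rho_\delta>1$. Since $|D_h(g)-D_h(g')|\le\|(g-g')h\|$, truncation shows that
\begin{equation}
h\text{ is not robust}\iff D_h(g)<0\text{ for some }g\in\G.\label{eq:fail}
\end{equation}

\section{Channel Identifiability at All Levels}
\label{sec:ident}
\subsection{No algorithm decides robustness}
For $L=1$ a single test is enough. Indeed, let ${\bf h}_0,{\bf h}_1\in\mathbb R^M$ be the two taps. The condition $\rho_1\le1$ says that $\|a{\bf h}_1+b{\bf h}_0\|\ge(|a|-|b|)\|{\bf h}_1\|$ for all real $a,b$. Summing over the pairs $(a,b)$ of consecutive coefficients of $1+g$ gives $\|(1+g)h\|\ge\|h\|$. Our main result shows that no such reduction exists for long channels.

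\begin{theorem}\label{th:main}
There are an integer $L_0$ and an algorithm with the following property. Given a Turing machine and its input, the algorithm produces a channel with two antennas, order $L_0$ and integer taps, satisfying A.1 and A.2, such that:
\begin{itemize}
\item if the machine runs forever, then $\rho_\delta<1$ for every $\delta$;
\item if the machine stops, then $\rho_\delta>1$ for all large $\delta$.
\end{itemize}
In particular, robustness is undecidable, whether or not identifiability is taken to include uniqueness.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{corollary}
(a) For every $M\ge2$, robustness of integer channels of order $L_0$ with $M$ antennas satisfying A.1 and A.2 is undecidable.

(b) No computable function of $\|h\|$ bounds $\delta^*(h)$ on the non-robust channels of this class.

(c) Given pairs $a,b\in\mathbb Z[z]^2$ of degree at most $L_0+1$ and an integer $\gamma$, it is undecidable whether some causal summable scalar filter $q$ satisfies $\|a-qb\|<\gamma$.
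\end{corollary}
\begin{proof}
For (a), the channel $((M-1)h^1,h^2,\dots,h^2)$ has the same $\rho_\delta$ as $(h^1,h^2)$. A bound as in (b) would reduce robustness to one rational linear program. For (c), take $a=h$, $b=zh$ and $\gamma=\|h\|$.
\end{proof}
Part (c) is the two-block $\ell_1$ model matching problem with a scalar parameter, the smallest multiblock case.

\subsection{What a finite test guarantees}
Convergence of truncated problems is familiar in $\ell_1$ control \cite{diaz}. We need a version in which the dependence on the channel is explicit. Let
\[
\mu=\min_{|z|=1}|h(z)|,\qquad \mathcal R=|\Res(h^1,h^2)|,
\]
where $\Res$ is the resultant.

\begin{theorem}\label{th:finite}
Let $M\ge2$. Suppose that $h$ satisfies A.1, that $\mathcal R>0$, and that the vector of taps lies in the Euclidean unit ball. Then, for $\delta\ge2L$,
\begin{equation}
\rho_\infty\le\rho_\delta\left[1+\frac C\delta\left(\frac1\mu+\frac{e^{-c\mu\delta}}{\mathcal R}\right)\right],\label{eq:finite}
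\end{equation}
where $c,C>0$ can be computed from $M$ and $L$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

{\bf Remark.} For a two-antenna integer channel satisfying A.1 and A.2, Theorem \ref{th:finite} settles robustness after finitely many tests unless $\rho_\infty=1$. The obstruction in Theorem \ref{th:main} therefore concerns exact decisions, and not the approximation of $\rho_\infty$. The order $L_0$ comes from a universal machine, and we make no attempt to minimize it. We do not treat the quasi-norms $\ell_p$ with $p<1$.

\section{Probabilistic Analysis}
\label{sec:prob}
We now ask how often a channel that passes the test at level $\delta$ fails at a later one. We assume:

{\bf A.3} The $M(L+1)$ taps are independent centered Gaussian variables with a common positive variance.

We use the following sublevel estimate, which follows from \cite{carbery} and the equivalence of norms on polynomials of bounded degree.

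\begin{lemma}\label{lem:cw}
Fix a cube in $\mathbb R^n$, an integer $D\ge1$ and $c_0>0$. There is $C$ such that, for every polynomial $p$ of degree at most $D$ having a coefficient of modulus at least $c_0$, the part of the cube where $|p|\le\eta$ has volume at most $C\eta^{1/D}$.
\end{lemma}

\begin{theorem}\label{th:prob}
Assume A.3, and fix $M\ge2$, $L\ge2$ and $\tau\in(\frac12,1)$. There are $c,C>0$ such that, for all $\delta\ge1$,
\[
c\,\delta^{-M}\le\mathbb P\left[\rho_\delta\le\tau\ \text{and}\ \rho_\infty>1\right]\le C\,\delta^{-M}.
\]
\end{theorem}
\begin{proof}
Constants depend only on $M,L,\tau$. Almost surely, A.1 holds and $\mathcal R>0$.

\emph{Upper bound.} We may assume $\delta\ge2L$. The event is invariant under scaling of $h$, so its probability is proportional to its volume in the Euclidean unit ball. All sets in this part are intersected with that ball. We first prove that, for a constant $C_1\ge1$, all $t,\eta>0$ and all integers $K\ge1$,
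\begin{align}
\vol\{\mu\le t,\ \min_\pm|h(\pm1)|>C_1Kt\}&\le Ct^M/K,\label{eq:vol1}\\
\vol\{\min_\pm|h(\pm1)|\le t,\ \mathcal R\le\eta t\}&\le Ct^M\eta^{1/(2L)}.\label{eq:vol2}
\end{align}

For \eqref{eq:vol1}, suppose that $|h(e^{i\phi})|\le t$. By conjugation and the symmetry $z\mapsto-z$, it suffices to treat $\phi\in[0,\pi/2]$. Put $j=\lfloor\phi/t\rfloor$. Since $h$ is uniformly Lipschitz on the circle, $|h(e^{ijt})|\le Ct$ and $|h(1)|\le C_1(j+1)t$. The latter forces $j\ge K$. With the other taps fixed, the map $(h^m_0,h^m_1)\mapsto h^m(e^{ijt})\in\mathbb R^2$ has Jacobian $\sin(jt)$. Each $j$ therefore contributes a volume of at most $C(t^2/\sin(jt))^M\le C(t/j)^M$. Summing over $j\ge K$ gives \eqref{eq:vol1}.

For \eqref{eq:vol2}, it suffices to treat the point $+1$. Write $h=ta+(z-1)k$, with $a\in\mathbb R^M$ and $\deg k<L$. The Jacobian is $t^M$, and $(a,k)$ lies in a fixed cube. The function $\Res(h^1,h^2)/t$ is a polynomial in $(a,k)$ of degree $2L$, whose part linear in $a$ does not depend on $t$. That part is nonzero, because for $a_1=0$ the polynomial equals $\pm a_2\Res(k^1,h^2)$. Lemma \ref{lem:cw} gives \eqref{eq:vol2}.

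Now let $x=\lceil\mu\delta\rceil$. By \eqref{eq:finite}, the event implies that $x\le C$ or $\mathcal R\le Ce^{-cx}/\delta$. For each value of $x$, apply \eqref{eq:vol1} with $t=x/\delta$ and $K=x^{M+2}$. Outside a set of volume $C\delta^{-M}x^{-2}$, we get
\[
\min_\pm|h(\pm1)|\le t',\qquad t'=C_1x^{M+3}/\delta .
\]
For the bounded values of $x$, this condition alone has volume at most $C\delta^{-M}$. For the others, $\mathcal R\le Ce^{-cx}t'$, and \eqref{eq:vol2} bounds the volume by $C\delta^{-M}x^{M(M+3)}e^{-cx/(2L)}$. The sum over $x\ge1$ is at most $C\delta^{-M}$.

\emph{Lower bound.} Let $k^*=z^{L-1}+\frac12z^{L-2}$. Fix a small $\gamma>0$ and put $\epsilon=\gamma/\delta$. Consider the channels satisfying A.1 of the form
\[
h^m=(z-1-\epsilon_m)k^m,\qquad \epsilon<\epsilon_m<1.1\epsilon,\quad \deg k^m<L,\quad\|k^m-k^*\|<\gamma .
\]
Since $k^*(1)\ne0$, the map $(\epsilon_m,k^m)\mapsto h^m$ is a diffeomorphism near $(0,k^*)$. These channels thus form a bounded set of volume, and hence of probability, at least $c\delta^{-M}$. We check that they all belong to the event.

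Fix $m$, and put $d_n=\sign(h^m_n)$ for $1\le n\le L$. Then $d_{L-1}=-1$ and $d_L=1$. Extend $d$ by the recurrence $\sum_lh^m_ld_{n+l}=0$, $n\ge1$. For $g\in\G_\delta$ this gives $\sum_nd_n(gh^m)_n=0$, whence
\begin{equation}
|V_{h^m}(g)|\le W_{h^m}(g)\max_{L<n\le L+\delta}|d_n|.\label{eq:dual}
\end{equation}
The numbers $e_n=\sum_lk^m_ld_{n+l}$ satisfy $e_1=\frac12+O(\gamma)$ and $e_{n+1}=(1+\epsilon_m)e_n$. So $e_n=\frac12+O(\gamma)$ for $n\le\delta+1$. Consequently, if $L\le n<L+\delta$ and $|d_1|,\dots,|d_n|\le1$, then
\[
|d_{n+1}-\tfrac12(1-d_n)|\le C_2\gamma
\]
for an absolute constant $C_2$. Starting from $d_L=1$, induction gives $-C_2\gamma\le d_n\le\frac12+2C_2\gamma$ for $L<n\le L+\delta$. For small $\gamma$, summing \eqref{eq:dual} over $m$ yields $\rho_\delta\le\tau$.

Finally, take $g=z/(1+\epsilon-z)\in\G$, which has norm $1/\epsilon$. Then $gh^m=-zk^m-(\epsilon_m-\epsilon)gk^m$, so
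\[
D_{h^m}(g)\le-e_1+0.1\|k^m\|<0 .
\]
Summing over $m$ and using \eqref{eq:fail} gives $\rho_\infty>1$.
\end{proof}

{\bf Interpretation:} As soon as $L\ge2$, no finite level is conclusive for almost all channels. The risk left after a test passed with a margin decays polynomially in $\delta$, and each antenna adds one to the exponent. The rate is attained by channels whose subchannels nearly share a zero just outside the unit circle at $z=\pm1$. The lower bound also holds for $\tau=1$, but our proof of the upper bound needs $\tau<1$.

\section{Numerical Example}
\label{sec:example}
Consider the channel of order two
\[
h^1=(100z-101)(2z+1),\qquad h^2=(101z-102)(3z+1),
\]
which satisfies A.1 and A.2. The two sequences in \eqref{eq:dual} start with $-1,1$ and obey, respectively,
\[
2d_{n+1}+d_n=1.01^{\,n-1},\qquad 3d_{n+1}+d_n=2(102/101)^{n-1}.
\]
By induction, $0\le d_{n+1}\le\frac23\,1.01^{\,n-1}<1$ for $2\le n\le41$. Hence the channel is the unique solution of $(P_1)$ for all $\delta\le40$.

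For $g=\sum_{n\ge1}(z/1.01)^n$, however,
\[
gh^1=-100z(2z+1),\qquad gh^2=-101z(3z+1)+0.01(3z+1)g .
\]
Thus $D_h(g)\le-298$ and $\|gh\|\le708$. Truncating $g$ at degree $\delta$ changes $D_h$ by at most $708/1.01^\delta$, which is less than $298$ for $\delta=90$. This three-tap channel therefore has $41\le\delta^*(h)\le90$.

\appendices
\section{Proof of Theorem \ref{th:main}}
\label{app:main}
We first express a computation by linear inequalities on a vector sequence. We then pass to a scalar sequence, turn each inequality into a pair of antennas, and merge all the antennas into two. Auxiliary symbols are local to each proof.

\subsection{From a computation to linear inequalities}
We start from Conway's theorem \cite{conway}, which rests on universal register machines \cite{minsky}. Given a finite list of positive fractions, repeatedly multiply a positive integer by the first fraction that gives an integer, and stop if there is none. There is a fixed list for which one can compute, from any Turing machine and input, a starting integer from which this iteration stops if and only if the Turing machine does.

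We recast the iteration as a machine with a finite set $\mathcal Q$ of modes, some of them final, and two counters $a,b\ge0$. Its steps are
\[
(q,a,b)\to(q^+,a-1,b+\beta_q)\ \text{ if }a>0,\qquad (q,0,b)\to(q^0,b+\alpha_q,0),
\]
except that it stops at $(q,0,b)$ when $q$ is final.

To do so, let $m$ be a common multiple of the denominators. The fraction $f_i$ applied to $n=ma+i$, $0\le i<m$, depends only on $i$, and $mf_i$ and $if_i$ are integers. Take the modes $q=(i,j)$ with $0\le i,j<m$. The Euclidean divisions
\[
j+mf_i=m\beta_q+j',\qquad j+if_i=m\alpha_q+i'
\]
define $\beta_q$, $\alpha_q$, $q^+=(i,j')$ and $q^0=(i',0)$. If no fraction applies, let $q$ be final, with $q^+=q$ and $\beta_q=0$. Represent $n$ by $((i,0),a,0)$. The machine then either reaches the representation of $nf_i$ in $a+1$ steps or, if no fraction applies, stops.

From now on this machine is fixed. ``Computable'' means computable from its starting configuration, and ``fixed'' means independent of that configuration.

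\begin{lemma}\label{lem:vector}
There are fixed positive integers $k,J,K$ and a fixed $\lambda_0>0$ with the following property. For each rational $\lambda\in(0,\lambda_0]$ there are computable rational linear forms $\varphi_0$ on $\mathbb R^k$ and $\varphi_1,\dots,\varphi_J$ on $\mathbb R^k\times\mathbb R^k$, with $\|\varphi_j\|\le K$, such that:

(i) If the machine runs forever, every finitely supported sequence $(x_t)_{t\ge0}$ satisfies
\[
\varphi_0(x_0)+\sum_{t\ge0}\sum_{j=1}^J\varphi_j(x_t,x_{t+1})^-\ge0 .
\]

(ii) If it stops, there are $x_t\in[0,\lambda^t]^k$ with $\varphi_0(x_0)<0$ and $\varphi_j(x_t,x_{t+1})\ge0$ for all $t\ge0$, $j\ge1$.
\end{lemma}
\begin{proof}
We store the counters in exponents, as in simulations by piecewise affine maps \cite{koiran}. Linear inequalities cannot forbid a fraction of the state from taking the branch $a=0$ too early. We therefore charge for that branch, in such a way that the discounted charges along the true run telescope.

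Code $(q,a,b)$ by the vector $\xi^*\in(\mathbb R^4)^{\mathcal Q}$ equal to $(1,2^{-a},2^{-b},\lambda^b)$ in block $q$ and to zero elsewhere. Put $r^*=0$ if $a>0$, and $r^*=\xi^*$ if $a=0$. Define linear maps $\mathsf C,\mathsf S$ and a linear form $c$ by their action on a vector $v=(v_0,v_1,v_2,v_3)$ in block $q$:
\begin{align*}
\mathsf Cv&=(v_0,2v_1,2^{-\beta_q}v_2,\lambda^{\beta_q}v_3)\quad\text{in block }q^+,\\
\mathsf Sv&=(v_0,2^{-\alpha_q}v_2,v_0,v_0)\quad\text{in block }q^0,\qquad c(v)=v_0-\lambda^{\alpha_q+1}v_3 .
\end{align*}
For final $q$, set instead $\mathsf Sv=0$ and $c(v)=v_0/2$. For $\lambda\le\frac14$, the operator norms of $\mathsf C,\mathsf S,c$ with respect to $\|\cdot\|$ are at most $3$, and more precisely at most $2,3,1$. If the machine does not stop at time $t$, then
\begin{equation}
\xi^*_{t+1}=\mathsf C(\xi^*_t-r^*_t)+\mathsf Sr^*_t,\qquad
\lambda^tc(r^*_t)=\lambda^{t+a_t}-\lambda^{t+1+a_{t+1}}.\label{eq:run}
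\end{equation}

For a pair $(\xi,r)$, put $p=\xi-r$ and impose in every block
\begin{equation}
0\le r_i\le r_0,\quad 0\le p_i\le p_0\quad(i=1,2,3),\qquad 2p_1\le p_0 .\label{eq:guard}
\end{equation}
Let $\nu(\xi,r)$ be the sum of the amounts by which these inequalities are violated. We claim that there is a fixed integer $H\ge1$, independent of $\lambda$, such that for every configuration, every $\sigma\ge0$ and all $\xi,r$,
\begin{equation}
\|r-\sigma r^*\|\le8c(r-\sigma r^*)+H\big(\|\xi-\sigma\xi^*\|+\nu(\xi,r)\big).\label{eq:local}
\end{equation}

Suppose first that $\xi=\sigma\xi^*$ and that \eqref{eq:guard} holds. Then $r$ and $p$ vanish outside block $q$. If $a=0$, then $p_1=\sigma-r_1\ge\sigma-r_0=p_0\ge2p_1$, so $p=0$ and $r=\sigma r^*$. If $a>0$, then $r^*=0$ and $\|r\|\le4r_0\le8c(r)$. So \eqref{eq:local} holds in this case.

In general we use Hoffman's bound \cite{hoffman}: the distance from a point to a nonempty polyhedron $\{r:\mathsf Ar\le b\}$ is at most its total violation of the inequalities, times a constant depending only on $\mathsf A$. The pair $(\sigma\xi^*,\sigma r^*)$ satisfies \eqref{eq:guard}, and \eqref{eq:guard} does not involve $\lambda$. Hence there is $r'$ such that $(\sigma\xi^*,r')$ satisfies \eqref{eq:guard} and $\|r-r'\|$ is at most a fixed multiple of $\|\xi-\sigma\xi^*\|+\nu(\xi,r)$. Applying the first case to $r'$ proves \eqref{eq:local}.

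Let $\lambda_0=1/(10H)$. Take $x_t=(\xi_t,r_t,\sigma_t,\omega_t,\gamma_t)$, where the last three entries are scalars and subscripts now denote time. Consider \eqref{eq:guard} for $(\xi_t,r_t)$, together with
\begin{gather*}
\xi_{t+1}=\lambda\mathsf C(\xi_t-r_t)+\lambda\mathsf Sr_t,\qquad \gamma_t-\gamma_{t+1}\ge c(r_t),\qquad\sigma_t\ge0,\\
-\omega_t\le\xi_t-\sigma_t\xi^*_0\le\omega_t\quad\text{entrywise}.
\end{gather*}
Write each scalar equation as two inequalities, and each inequality as the nonnegativity of a linear form. Let $\varphi_1,\dots,\varphi_J$ be these forms multiplied by $1+5H$, and let
\[
\varphi_0(x_0)=\gamma_0-\lambda^{a_0}\sigma_0+4|\mathcal Q|H\omega_0 .
\]
Their number and norms are bounded independently of $\lambda$ and of the starting configuration.

(i) Let $\nu$ be the total violation of the unscaled inequalities over all times. Put $\sigma=\sigma_0^+$ and
\[
e_t=\|\xi_t-\sigma\lambda^t\xi^*_t\|,\qquad e=\sum_te_t,\qquad\Delta=\sum_t\|r_t-\sigma\lambda^tr^*_t\| .
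\]
Both sums are finite. By \eqref{eq:run}, $e\le e_0+\nu+\lambda(2e+5\Delta)$, so $e\le2e_0+2\nu+10\lambda\Delta$. Summing \eqref{eq:local} over time, with $\sigma\lambda^t$ in place of $\sigma$, and telescoping gives
\[
\Delta\le8\Big(\sum_tc(r_t)-\sigma\lambda^{a_0}\Big)+H(e+\nu).
\]
Since $10\lambda H\le1$, it follows that
\[
\sum_tc(r_t)-\sigma\lambda^{a_0}+H(e_0+\nu)\ge0 .
\]
Moreover $\sum_tc(r_t)\le\gamma_0+\nu$, $\sigma\ge\sigma_0$ and $e_0\le4|\mathcal Q|\omega_0+4\nu$. Hence $\varphi_0(x_0)+(1+5H)\nu\ge0$, which is (i).

(ii) Suppose that the machine stops at time $T$. Put $x_t=0$ for $t>T$. For $t\le T$, put
\[
\xi_t=\lambda^t\xi^*_t,\qquad r_t=\lambda^tr^*_t,\qquad\gamma_t=\sum_{s=t}^Tc(r_s)=\lambda^{t+a_t}-\lambda^T/2 .
\]
Take $(\sigma_0,\omega_0)=(1,0)$, and $(\sigma_t,\omega_t)=(0,\lambda^t)$ for $1\le t\le T$. All the inequalities hold, the entries of $x_t$ lie in $[0,\lambda^t]$, and $\varphi_0(x_0)=-\lambda^T/2$.
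\end{proof}

\subsection{Reduction to one scalar sequence}
A filter acts at every shift of its input, so it does not see where a block $x_t$ begins. We insert large pilot entries that make the inequalities slack at all misaligned shifts. For a sequence $(u_n)_{n\ge0}$, write $U_n=(u_n,\dots,u_{n+d-1})$.

\begin{lemma}\label{lem:scalar}
There are a fixed integer $d$ and computable rational linear forms $\psi_0,\dots,\psi_{J+4}$ on $\mathbb R^d$ with the following properties. The last coefficient of $\psi_0$ is zero, and the first coefficient of each other form is nonzero. Moreover:

(i) If the machine runs forever, every nonzero finitely supported $u$ satisfies
\[
\Psi(u):=\psi_0(U_0)+\sum_{n\ge0}\sum_{j\ge1}\psi_j(U_n)^->0 .
\]

(ii) If it stops, there is $u\ge0$ with $u_n=O((8d)^{-n})$, $\psi_0(U_0)<0$, and $\psi_j(U_n)\ge u_{n+d}$ for all $n\ge0$, $j\ge1$.
\end{lemma}
\begin{proof}
Let $N=2k+3$ and $d=3N$. Apply Lemma \ref{lem:vector} with a fixed rational
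\[
0<\lambda\le\min\{\lambda_0,\ 1/(K+N),\ (8d)^{-N}\}.
\]
Put
\[
m_n=u_n+\dots+u_{n+k},\qquad X_n=(u_{n+k+2},\dots,u_{n+2k+1}),\qquad S_n=u_{n+1}+\dots+u_{n+N}.
\]
Let $\psi_0(U_0)=\varphi_0(X_N)+2Jm_0$. Let the other forms, evaluated at $U_n$, be
\begin{gather}
m_n+\varphi_j(X_{n+N},X_{n+2N})\quad(1\le j\le J),\qquad J(m_n-2m_{n+N}),\qquad Jm_n,\label{eq:forms}\\
S_n+\lambda^2u_n,\qquad S_n-\lambda^2u_n .\label{eq:strict}
\end{gather}
The conditions on their coefficients hold.

(i) Put $b_t=m_{Nt}$ and $x_t=X_{N(t+1)}$. From $\sum_tb_t=2b_0-\sum_t(b_t-2b_{t+1})$ we get
\[
\sum_tb_t^+\le2b_0+\sum_t(b_t-2b_{t+1})^-+\sum_tb_t^- .
\]
Also $(b_t+\varphi_j)^-\ge\varphi_j^--b_t^+$. Therefore $\psi_0(U_0)$, plus the contributions of \eqref{eq:forms} at the shifts $n=Nt$, is at least the expression in Lemma \ref{lem:vector}(i), and so is nonnegative. All other terms of $\Psi(u)$ are nonnegative. At the last index with $u_n\ne0$, one of the forms \eqref{eq:strict} is negative, so $\Psi(u)>0$.

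(ii) Take $(x_t)$ from Lemma \ref{lem:vector}(ii), and let $x_{-1}=0$. Define block $t$ of $u$ by
\[
(u_{Nt},\dots,u_{Nt+N-1})=(\underbrace{0,\dots,0}_{k+1},\ \lambda^t,\ \lambda x_{t-1},\ \lambda^t).
\]
Its entries lie in $[0,\lambda^t]$, which gives the decay, and $\psi_0(U_0)=\lambda\varphi_0(x_0)<0$.

If $n=Nt$, then $m_n=m_{n+N}=u_{n+d}=0$ and the forms \eqref{eq:forms} are nonnegative. If $Nt<n<N(t+1)$, then $m_n$ contains one of the two pilots $\lambda^t$ of block $t$, while all entries of index at least $n+N$ are at most $\lambda^{t+1}$. Since $\lambda\le1/(K+N)$, each form \eqref{eq:forms} is then at least $\lambda^{t+1}\ge u_{n+d}$. Finally, for every $n$ in block $t$, the sum $S_n$ contains a pilot of block $t$ or $t+1$. The forms \eqref{eq:strict} are thus at least $\lambda^{t+1}-\lambda^{t+2}\ge\lambda^{t+3}\ge u_{n+d}$.
\end{proof}

\subsection{A channel with many antennas}
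\begin{lemma}\label{lem:many}
There are fixed integers $\Lambda,M'$, a computable rational $A\ge8(\Lambda+2)$, and a computable rational channel $f$ of order $\Lambda$ with $M'$ antennas, satisfying A.1 and $\|f\|\le4A$, such that:

(i) If the machine runs forever, $D_f(g)+Ag(1)>0$ for every nonzero polynomial $g\in\G$.

(ii) If it stops, $D_f(g)+Ag(1)<0$ for some $g\in\G$ with $g_1\ge g_2\ge\dots\ge0$.
\end{lemma}
\begin{proof}
Let $\Lambda=2d$. For a subchannel $P$ of order $\Lambda$ with nonzero taps, the identity $|t|=t+2t^-$ gives
\[
D_P(g)=\ell_P(g)+2\sum_{n>\Lambda}(gP)_n^-,\qquad
\ell_P(g)=P(1)g(1)-2\sum_{1\le n\le\Lambda,\ P_n<0}(gP)_n .
\]
Let $\mathcal F$ be the space of linear forms spanned by $g_1,\dots,g_{\Lambda-1}$ and $g(1)$. We use one family of subchannels to produce the penalties in $\Psi$, and a second family to correct the linear part.

\emph{The penalties.} Let $\mathsf T$ be the shift $(\mathsf Tg)_n=g_{n+1}$. For a rational $\kappa\in[6d,7d]$, put
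\[
u_n=\big((1-\kappa\mathsf T)^dg\big)_{n+1},\qquad n\ge0 .
\]
Regard the coefficients of $\psi_j$ as those of a polynomial $\psi_j(z)$ of degree less than $d$. For $j\ge1$, let $P^{j,\pm}$ be obtained by reversing the order of the coefficients of
\begin{equation}
\tfrac14\big(\psi_j(z)\pm z^d\big)(1-\kappa z)^d .\label{eq:product}
\end{equation}
Then $4(gP^{j,\pm})_{n+1+\Lambda}=\psi_j(U_n)\pm u_{n+d}$ for $n\ge0$.

Every coefficient of \eqref{eq:product} is a nonzero polynomial in $\kappa$. Indeed, the coefficient of $z^i$ has a nonzero term in $\kappa^i$ if $i\le d$, because $\psi_j(0)\ne0$, and a nonzero term in $\kappa^{i-d}$ if $i\ge d$. We can therefore compute $\kappa$ such that all the $P^{j,\pm}$ satisfy A.1.

Modulo $\mathcal F$, the form $\ell_P$ equals $-2P_0g_\Lambda$ if $P_\Lambda<0$, and zero otherwise. The two members of a pair $P^{j,\pm}$ have equal leading taps and opposite constant taps. Hence $\ell_{P^{j,+}}+\ell_{P^{j,-}}\in\mathcal F$. The form $\psi_0(U_0)$ involves only $g_1,\dots,g_{2d-1}$, so it also lies in $\mathcal F$.

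\emph{The linear part.} Define
\[
Q^{0,\pm}=\pm2\Lambda+z+\dots+z^\Lambda,\qquad Q^{i,\pm}=Q^{0,\pm}-2z^i\quad(1\le i<\Lambda).
\]
For $i\ge1$, the form $\ell_{Q^{i,\pm}}$ is $\mp4\Lambda g_i$ plus a combination of $g_1,\dots,g_{i-1}$ and $g(1)$. Also $\ell_{Q^{0,+}}=3\Lambda g(1)$ and $\ell_{Q^{0,-}}=-\Lambda g(1)$. By matching the coefficients of $g_{\Lambda-1},\dots,g_1,g(1)$ in this order, we can write any rational element of $\mathcal F$ as $\sum_Qw_Q\ell_Q$ with all $w_Q$ positive and rational. Do this for
\[
\psi_0(U_0)-\sum_{j,\pm}\ell_{P^{j,\pm}},
\]
and form the channel whose subchannels are all the $P^{j,\pm}$ and $w_QQ$. It has $M'=2(J+4)+2\Lambda$ antennas.

Let $A$ be the larger of its norm and $8(\Lambda+2)$. Increase the weight of $Q^{0,-}$ by $A/\Lambda$. This adds $-Ag(1)$ to the linear part and $3A$ to the norm. The resulting channel $f$ has $\|f\|\le4A$ and
\begin{equation}
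D_f(g)+Ag(1)=\psi_0(U_0)+\frac12\sum_{j\ge1,\,\pm}\ \sum_{n\ge0}\big(\psi_j(U_n)\pm u_{n+d}\big)^-+2\sum_Qw_Q\sum_{n>\Lambda}(gQ)_n^- .\label{eq:many}
\end{equation}

(i) By convexity of $t\mapsto t^-$, the right side of \eqref{eq:many} is at least $\Psi(u)$. A nonzero polynomial $g$ gives a nonzero finitely supported $u$, so Lemma \ref{lem:scalar}(i) applies.

(ii) On sequences that are $O((8d)^{-n})$, the operator $1-\kappa\mathsf T$ has the inverse $\sum_{i\ge0}\kappa^i\mathsf T^i$, which preserves nonnegativity. The sequence $u$ of Lemma \ref{lem:scalar}(ii) therefore comes from some $g\in\G$ with $g_n\ge\kappa g_{n+1}\ge0$. Each $Q$ has leading tap $1$ and norm $3\Lambda\le\kappa$, so
\[
(gQ)_{n+\Lambda}\ge g_n-3\Lambda g_{n+1}\ge0\qquad(n\ge1).
\]
All the penalties in \eqref{eq:many} vanish, leaving $\psi_0(U_0)<0$.
\end{proof}

\subsection{Reduction to two antennas}
We interleave the subchannels of $f$ into one polynomial, spreading each by a code with small correlations. The other antenna supplies the term $Ag(1)$ and penalizes inputs that are not aligned with the interleaving. Division by a linear factor then makes all taps nonzero.

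\emph{The code.} Let $R=M'r+1$, $I_0=\{0\}$, and $I_m=\{(m-1)r+1,\dots,mr\}$ for $1\le m\le M'$. For large $r$ there are signs $\varepsilon_0,\dots,\varepsilon_{R-1}$ such that
\begin{equation}
\Big|\sum_{a\in I}\varepsilon_a\varepsilon_{a+b}\Big|\le\frac r{48}\label{eq:code}
\end{equation}
whenever $b\ne0$ and $I$, $I+b$ are intervals in $\{0,\dots,R-1\}$. Indeed, draw the signs independently and uniformly. The pairs $\{a,a+b\}$ form disjoint paths, so the products in \eqref{eq:code} are independent uniform signs. By Hoeffding's inequality, some instance of \eqref{eq:code} fails with probability at most $4R^3\exp(-r^2/(2\cdot48^2R))$, which tends to zero as $r\to\infty$. Fix such an $r$ and such signs. After a global change of sign, $\varepsilon_0=1$.

\emph{The channel.} Let $L=L_0=R(\Lambda+1)-1$, a fixed integer. Set
\[
F(z)=\sum_{l=1}^{\Lambda+1}z^{Rl}+\frac1r\sum_{m=1}^{M'}\sum_{a\in I_m}\varepsilon_az^af^m(z^R).
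\]
Then $F$ has degree $L+1$, $F_0=0$, and $F_1,\dots,F_{L+1}$ are all nonzero. For a rational $\theta\in(0,1)$, put $A'=A-\Lambda-1+F(\theta)$, $\vartheta=\theta^{L+1}$, and
\[
G^1=A'\,\frac{z^{L+1}-\vartheta}{1-\vartheta},\qquad G^2=F-F(\theta),\qquad h^i=\frac{G^i}{z-\theta}\quad(i=1,2).
\]
As $\theta\to0$, we have $F(\theta)\to0$ and $h^2\to F/z$, which does not vanish at the origin. The zeros of $h^1$ have modulus $\theta$. Hence, for small $\theta$, the channel $h$ has order $L$ and satisfies A.1 and A.2, and
\[
h^1_{n-1}>0,\quad\sign(h^2_{n-1})=\sign(F_n)\quad(1\le n\le L+1),\qquad|F(\theta)|\le1,\qquad\theta\|h\|\le A/4 .
\]
These conditions can be checked exactly, so we can compute such a $\theta$.

For $y\in\G$, define $g\in\G$ by $g_n=y_n-\theta y_{n+1}$, $n\ge1$. This map is a bijection of each $\G_\delta$ onto itself. We have $gh^i=z^{-1}yG^i+\theta y_1h^i$. Including the vanishing term $n=0$ in the definition of $V_h$, we obtain
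\begin{equation}
D_h(g)=\theta\|h\|y_1+E_1(y)+E_2(y),\qquad
E_i(y)=\sum_{n=1}^{L+1}\sign(h^i_{n-1})(yG^i)_n+\sum_{n>L+1}|(yG^i)_n| .\label{eq:split}
\end{equation}
Write $y=y^0+y'$, where $y^0=w(z^R)$ with $w\in\G$, and $y'$ is supported on the indices not divisible by $R$. Note that $|y_1|\le\|y'\|$. We call $y$ \emph{regular} if $y'=0$ and $w_1\ge w_2\ge\dots\ge0$.

\emph{The first antenna.} We have
\begin{equation}
E_1(y)=\frac{A'}{1-\vartheta}\Big(\sum_{n\ge1}|y_n-\vartheta y_{n+L+1}|-\vartheta\sum_{n=1}^{L+1}y_n\Big)\ge A'\|y\|\ge A'w(1)+A'\|y'\| .\label{eq:E1}
\end{equation}
Equality holds throughout for regular $y$, because $R$ divides $L+1$.

\emph{The second antenna, aligned input.} Let $f^0=-F(\theta)+z+\dots+z^{\Lambda+1}$, so that $f^0(1)=A-A'$ and $\|f^0\|\le\Lambda+2$. Consider an index $n=Rt+a$ with $a\in I_m$.

If $m\ge1$, then $(y^0G^2)_n=\varepsilon_a(wf^m)_t/r$. Moreover $n\le L+1$ exactly when $t\le\Lambda$, and in that case $\sign(F_n)=\varepsilon_a\sign(f^m_t)$. These indices therefore contribute exactly $D_f(w)$ to $E_2(y^0)$.

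If $m=0$, then $(y^0G^2)_n=(wf^0)_t$, and $F_n=1$ for $1\le t\le\Lambda+1$. These indices contribute at least $f^0(1)w(1)$. For regular $y$ they contribute exactly this amount, since $(wf^0)_t\ge w_{t-1}-w_t\ge0$ for $t\ge2$. Thus
\begin{equation}
E_2(y^0)\ge D_f(w)+(A-A')w(1),\label{eq:E2}
\end{equation}
with equality for regular $y$.

\emph{The second antenna, misaligned input.} Put $\chi_n=\sign(F_n)$ for $1\le n\le L+1$, and $\chi_n=\sign((y^0G^2)_n)$ for $n>L+1$, with $\sign(0)=0$. Then
\[
E_2(y)\ge\sum_n\chi_n(yG^2)_n=E_2(y^0)+\sum_jy'_j\sum_nG^2_n\chi_{n+j}.
\]
By the previous step, $\chi_{Rt+a}=\varepsilon_a\chi_{m,t}$ for $a\in I_m$, where $\chi_{m,t}\in\{-1,0,1\}$ does not depend on $a$.

Fix $j=Rt+b$ with $0<b<R$. In the inner sum, the indices $n$ divisible by $R$ contribute at most $\Lambda+2$ in modulus. The others contribute
\[
\frac1r\sum_{m=1}^{M'}\sum_{l=0}^\Lambda f^m_l\sum_{a\in I_m}\varepsilon_a\chi_{R(l+t)+a+b}.
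\]
The $r$ consecutive integers of $I_m+b$ meet at most three of the intervals $I_{m'}$ and $R+I_{m'}$, $0\le m'\le M'$. On each piece, the summand is a constant of modulus at most one times $\varepsilon_a\varepsilon_{a+b'}$, where $b'=b$ or $b'=b-R$. By \eqref{eq:code}, the whole expression has modulus at most $3\|f\|/48\le A/4$. Hence
\begin{equation}
E_2(y)\ge E_2(y^0)-(\Lambda+2+A/4)\|y'\| .\label{eq:cross}
\end{equation}

\emph{Conclusion.} We have $A'\ge A-\Lambda-2$ and $2(\Lambda+2)\le A/4$. Combining \eqref{eq:split}--\eqref{eq:cross} gives
\[
D_h(g)\ge D_f(w)+Aw(1)+\frac A4\|y'\|,
\]
with equality for regular $y$.

Suppose that the machine runs forever. If $g$ is a nonzero polynomial, then $w$ is a polynomial and $w$ or $y'$ is nonzero. Lemma \ref{lem:many}(i) gives $D_h(g)>0$. Applying this to $g$ and $-g$ shows that $\rho_\delta<1$ for every $\delta$.

Suppose that the machine stops. Lemma \ref{lem:many}(ii) provides a regular $y$ with $D_h(g)<0$. By \eqref{eq:fail}, $\rho_\delta>1$ for all large $\delta$.

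Multiplying $h$ by a common denominator of its taps completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{th:finite}}
\label{app:finite}
We first show that every polynomial $g\in\G$ satisfies
\begin{equation}
\|g\|\le\frac C{\mathcal R}W_h(g),\qquad\|g\|\le\frac C\mu\|gh\| .\label{eq:inverse}
\end{equation}

For $n\ge1$, the $2L$ numbers $(gh^m)_{n+L+i}$, with $m=1,2$ and $0\le i<L$, are the image of $(g_n,\dots,g_{n+2L-1})$ under the Sylvester matrix of $h^1,h^2$. This matrix has bounded entries and determinant $\pm\mathcal R$. Cramer's rule and summation over $n$ give the first bound.

For the second, we use the Hankel matrix argument that compares peak and RMS gains \cite{boyd}. The rational functions
\[
b^m(z)=\frac{h^m(1/z)}{\sum_{m'}h^{m'}(z)h^{m'}(1/z)}
\]
have degree at most $2L$, are bounded by $1/\mu$ on the unit circle, and satisfy $\sum_mb^mh^m=1$. Let $b^m_n$, $n\in\mathbb Z$, be their Fourier coefficients. Each of the four Hankel matrices $(b^m_{\pm(i+j+e)})_{i,j\ge0}$, $e\in\{0,1\}$, has operator norm at most $1/\mu$. By Kronecker's theorem its rank is at most $2L+1$. Its trace norm, and hence the $\ell_1$ norm of its diagonal, is at most $(2L+1)/\mu$. These diagonals contain all the coefficients, so $\|b^m\|\le4(2L+1)/\mu$. Writing $g=\sum_mb^m(gh^m)$ gives the second bound.

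Now fix a nonzero polynomial $g\in\G$. Let $g^{>j}=\sum_{n>j}g_nz^n$ and $T_j=\|g^{>j}\|$ for $j\ge0$. The coefficients of $g^{>j}h$ of index greater than $j+L$ agree with those of $gh$. The others have total norm at most $\|h\|(T_j-T_{j+L})$. Applying the second bound of \eqref{eq:inverse} to $g^{>j}$ yields
\[
c\mu T_j\le W_h(g)+T_j-T_{j+L},
\]
where we may take $c$ so small that $c\mu\le1$. Iterating, and using the first bound for $T_0=\|g\|$, we get
\begin{equation}
T_{iL}\le C\left(\frac1\mu+\frac{e^{-c\mu i}}{\mathcal R}\right)W_h(g).\label{eq:tail}
\end{equation}

Take $i=\lfloor\delta/(2L)\rfloor\ge\delta/(4L)$. For some $j\in\{iL,(i+1)L,\dots,(2i-1)L\}$ we have $T_j-T_{j+L}\le T_{iL}/i$. Since $L\le j\le\delta$, the truncation $\tilde g=g-g^{>j}$ lies in $\G_\delta$ and has $V_h(\tilde g)=V_h(g)$. The coefficients of $\tilde gh$ vanish beyond index $j+L$. Up to that index, they differ from those of $gh$ by at most $\|h\|(T_j-T_{j+L})$ in total. Therefore
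\[
|V_h(g)|\le\rho_\delta W_h(\tilde g)\le\rho_\delta\Big(W_h(g)+\frac Ci\,T_{iL}\Big).
\]
Inserting \eqref{eq:tail} and taking the supremum over $g$ proves \eqref{eq:finite}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{abed} K. Abed-Meraim, J.-F. Cardoso, A. Gorokhov, P. Loubaton and E. Moulines, ``On subspace methods for blind identification of single-input multiple-output FIR systems,'' \emph{IEEE Trans. Signal Process.}, vol. 45, 1997.
\bibitem{bey} A. A\"issa-El-Bey and K. Abed-Meraim, ``Blind SIMO channel identification using a sparsity criterion,'' in \emph{Proc. IEEE SPAWC}, 2008.
\bibitem{kammoun} A. Kammoun, ``Robust blind methods using $\ell_p$ quasi-norms,'' arXiv:1303.2725, 2013.
\bibitem{dahleh} M. A. Dahleh and J. B. Pearson, ``$\ell^1$-optimal feedback controllers for MIMO discrete-time systems,'' \emph{IEEE Trans. Automat. Control}, vol. 32, 1987.
\bibitem{schinzel} A. Schinzel, ``On the reduced length of a polynomial with real coefficients,'' \emph{Funct. Approx. Comment. Math.}, vol. 35, 2006.
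\bibitem{staffans} O. J. Staffans, ``Mixed sensitivity minimization problems with rational $\ell^1$-optimal solutions,'' \emph{J. Optim. Theory Appl.}, vol. 70, 1991.
\bibitem{diaz} I. J. Diaz-Bobillo and M. A. Dahleh, ``Minimization of the maximum peak-to-peak gain: the general multiblock problem,'' \emph{IEEE Trans. Automat. Control}, vol. 38, 1993.
\bibitem{elia} N. Elia and M. A. Dahleh, ``A quadratic programming approach for solving the $\ell_1$ multiblock problem,'' \emph{IEEE Trans. Automat. Control}, vol. 43, 1998.
\bibitem{fijalkow} N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, ``On the decidability of reachability in linear time-invariant systems,'' in \emph{Proc. HSCC}, 2019; arXiv:1802.06575.
\bibitem{loopsZ} ``Termination is undecidable for linear constraint loops over the integers,'' arXiv:2612.41275.
\bibitem{loopsR} ``Termination is decidable for linear constraint loops over the reals,'' arXiv:2612.11770.
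\bibitem{boege} T. Boege, A. Hofer and T. Kahle, ``Trinomial containment in polynomial ideals is undecidable,'' arXiv:2608.31162, 2026.
\bibitem{carbery} A. Carbery and J. Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$,'' \emph{Math. Res. Lett.}, vol. 8, 2001.
\bibitem{conway} J. H. Conway, ``FRACTRAN: a simple universal programming language for arithmetic,'' in \emph{Open Problems in Communication and Computation}, Springer, 1987.
\bibitem{minsky} M. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.
\bibitem{koiran} P. Koiran, M. Cosnard and M. Garzon, ``Computability with low-dimensional dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol. 132, 1994.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, 1952.
\bibitem{boyd} S. Boyd and J. Doyle, ``Comparison of peak and RMS gains for discrete-time systems,'' \emph{Systems Control Lett.}, vol. 9, 1987.
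\end{thebibliography}

\end{document}
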